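# SPECTRAL SPARSIFICATION OF THE NEAREST-NEIGHBOR ALIGNMENT MATRICES IN MANIFOLD LEARNING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local tangent space alignment assembles an alignment matrix from $N$ sections, each consisting of the $k$ nearest neighbors of a sample point. Zha and Zhang showed that the overlaps among the sections govern the null space and the spectral gap of this matrix. We study how many of the sections are needed when they may be reweighted. For every sample in a Euclidean space of fixed dimension, $O(N/k)$ sections retain the null space and, up to a constant factor, the ratio of the gap to the norm. The whole quadratic form is reproduced within a factor $\kappa\in[2,k]$ by $O(N/\sqrt{\kappa k})$ sections, and within a factor $1\pm\epsilon$, $\epsilon\le1/2$, by $O(\min\{N,N/(\epsilon^2\sqrt k)\})$ sections. For all large $k$ and $N\ge4k$, we construct affinely rigid samples showing that the bound in $\kappa$ is optimal for manifolds of dimension $d\ge2$, and that the bound in $\epsilon$ is optimal for $d\ge3$.

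## 1. Introduction.

Suppose that $x_1,\dots,x_N\in\mathbb R^m$ are sampled from a $d$-dimensional manifold, and that their parameter vectors $\tau_1,\dots,\tau_N\in\mathbb R^d$ are to be recovered. Local tangent space alignment (LTSA) [15] fits local coordinates to the $k$ nearest neighbors of each point. Each such neighborhood, called a *section*, contributes an orthogonal projection $\Phi_j$ to the alignment matrix $\Phi=\sum_j\Phi_j$. The parameter vectors are read from the bottom eigenvectors of $\Phi$.

Zha and Zhang [14] showed that the success of this procedure depends on how the sections overlap. They gave conditions for *affine rigidity*, which means that the null space of the exact alignment matrix contains only the affine functions of the $\tau_j$. For two sections, they also bounded the smallest nonzero eigenvalue by the size of the overlap. These results were developed further in [5, 8, 13].

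Zha and Zhang also introduced the weighted matrices $\Phi(\alpha)=\sum_j\alpha_j\Phi_j$. They proved that merging rigid groups of sections, and adding their weights, does not decrease the gap [14, Theorem 6.3]. They noted that larger sections have a price, since local linear fits are less accurate on them.

We ask how far the number of sections can be reduced by weights alone, so that no section is enlarged. There are two questions: 1) how many weights must be nonzero to retain the null space and the gap, and 2) how many must be nonzero to retain the whole matrix, in the sense that

$$(1-\epsilon)\Phi\preceq\Phi(\alpha)\preceq(1+\epsilon)\Phi \tag{1.1}$$

or, more coarsely,

$$\Phi\preceq\Phi(\alpha)\preceq\kappa\Phi. \tag{1.2}$$

Either relation preserves the null space exactly and controls every eigenvalue, however small the gap is. The worst-case answers are as follows, up to constants depending only on $m$.

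| Property retained | Sections that suffice for every sample | Optimal for |
|---|---|---|
| null space, and gap relative to the norm within a constant factor | $N/k$ | $d\ge1$ |
| (1.2), with $2\le\kappa\le k$ | $N/\sqrt{\kappa k}$ | $d\ge2$ |
| (1.1), with $0<\epsilon\le1/2$ | $\min\{N,\ N/(\epsilon^2\sqrt k)\}$ | $d\ge3$ |

The last two lower bounds assume that $k$ is large in terms of $d$ and that $N\ge4k$. In LTSA a point lies in $k$ sections on average. Thus a bounded average is enough for the gap. For $d\ge2$, a constant-factor approximation of the whole matrix needs an average of order $\sqrt k$ in the worst case.

Yang [12] selected a covering subfamily of neighborhoods greedily, as a heuristic. The closest theorems concern general sums of positive semidefinite matrices. De Carli Silva, Harvey and Sato [3], extending Batson, Spielman and Srivastava [2], obtain (1.1) with $O(N/\epsilon^2)$ terms; see [11] for a recent treatment. This saves nothing here, because there are only $N$ terms. Basu, Kothari, Liu and Meka [1] replace $N$, up to logarithms, by a parameter that is a worst case over all subfamilies. That parameter can be of order $N$ for nearest-neighbor sections in the plane, as noted in section 3.

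Section 2 fixes the setting, and section 3 gives the example responsible for the square root. Section 4 describes how nearest-neighbor sections overlap, and section 5 develops a method for selecting sections. Section 6 proves the upper bounds and the lower bound in $\epsilon$.

REMARK. The upper bounds use no property of the local coordinates beyond their rank. They apply equally to the exact alignment matrix and to the one computed from noisy data.

NOTATION. We write $A\preceq B$ if $B-A$ is positive semidefinite. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, and $\lambda^+_{\min}$ is the smallest nonzero eigenvalue. The number of nonzero entries of $\alpha$ is $\|\alpha\|_0$. The vector of ones is $\mathbf 1$, and $e_1,\dots,e_d$ is the standard basis of $\mathbb R^d$. The letters $c$ and $C$ denote positive constants that depend only on $m$ and may change from line to line.

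## 2. Weighted Alignment Matrices.

Let $x_1,\dots,x_N\in\mathbb R^m$ be distinct. Let $1\le d\le m$, $n=d+1$ and $n<k\le N$. Section $j$ is the index set $I_j$ of the $k$ points nearest to $x_j$, including $x_j$ itself. Ties are broken arbitrarily.

The section has local coordinates $\Theta_j\in\mathbb R^{d\times k}$. As in [14], we assume that $[\mathbf 1,\Theta_j^T]$ has rank $n$. Let $D_j$ be the coordinate projection of $\mathbb R^N$ onto the entries in $I_j$. Let $P_j$ be the orthogonal projection onto the span of the columns of $[\mathbf 1,\Theta_j^T]$, extended by zero outside $I_j$. Then

$$\Phi_j=D_j-P_j,$$

and $v^T\Phi_jv$ is the squared residual of the best affine fit to $v$ on $I_j$. The alignment matrix is *exact* if the local coordinates are the true parameter vectors.

For weights $\alpha\ge0$ and a set $A$ of sections, put $\alpha(A)=\sum_{j\in A}\alpha_j$. Let $\mathcal S_a=\{j:a\in I_j\}$, and let $\nu_a(\alpha)=\alpha(\mathcal S_a)$ be the weight covering point $a$. Then

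$$v^T\Phi(\alpha)v=\sum_a\nu_a(\alpha)v_a^2-\sum_j\alpha_jv^TP_jv\le\sum_a\nu_a(\alpha)v_a^2. \tag{2.1}$$

A sample in $\mathbb R^d$ is in *general position* if every $n$ of its points are affinely independent. Its exact alignment matrix then has a positive diagonal. So if $\Phi(\alpha)$ has the same null space as $\Phi$, the retained sections must cover the sample, and

$$\|\alpha\|_0\ge N/k. \tag{2.2}$$

## 3. An Illustrative Example.

In this section $m=d\ge2$, $x_j=\tau_j$, and $\Phi$ is exact. We assume that $k$ is large in terms of $d$ and that $N\ge4k$.

### 3.1. Blocks.

A *block* has a *hub* of $k-2$ points of norm less than $0.1$, a *side* at $e_1$, and possibly a second side at $-e_1$. The side at $\pm e_1$ consists of

- between $2$ and $k/10$ *targets* within distance $0.01$ of $\pm e_1$, and
- a *ballast* of $k$ points within distance $0.001$ of $\pm1.1e_1$.

Comparing distances identifies the sections. The section of a ballast point is its ballast. The section of a target consists of all the targets of its side and part of the ballast of that side. The section of a hub point consists of the hub and the two targets nearest to that point.

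To obtain a sample of size $N$, take $\lfloor N/4k\rfloor\ge N/8k$ copies of a block, translated by $0,10e_2,20e_2,\dots$. Reserve one *bridge* point for each two consecutive copies.

Put all surplus points into one ballast as follows. Shrink its $k$ points, and add the surplus points one at a time within the allowed ball. Place each much farther from its predecessors than their diameter, so that its section consists of itself and $k-1$ predecessors. Then perturb all the points slightly to make them generic.

Place the first bridge at $5e_1+(5+t)e_2$, where $|t|\le0.01$. The two adjacent ballasts are within distance $6.36$ of it, and all other points are at distance at least $6.38$. As $t$ crosses its range, the $k-1$ other points of its section pass from one ballast to the other, one at a time. Choose $t$ so that at least $n$ lie in each, and perturb the bridge into general position. Place the other bridges likewise. No bridge belongs to another point's section.

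The resulting collection is affinely rigid, provided that the hub sections of each block together contain at least $n$ targets of each side. Indeed, a null vector is affine on each section, and two affine functions that agree at $n$ sample points coincide. The null vector is therefore a single affine function on each ballast, then on each side, then on each block, and finally, by the bridges, on the whole sample.

### 3.2. A lower bound.

We use about $\sqrt{k/\kappa}$ targets. There are then too few target sections to make up for a missing group of hub sections.

THEOREM 3.1. *Let $d\ge2$, $k\ge k_0(d)$, $N\ge4k$ and $2\le\kappa\le k$. There is a sample of $N$ points in general position in $\mathbb R^d$, with an affinely rigid collection of sections, for whose exact alignment matrix (1.2) implies*

$$\|\alpha\|_0\ge cN/\sqrt{\kappa k}.$$

*Proof.* Let $h=\lfloor\sqrt{k/\kappa}/6\rfloor$, and suppose first that $h\ge n$. Use blocks with one side. Choose distinct unit vectors $u_0,\dots,u_h$ within distance $0.005$ of $e_1$. Distribute the hub points over the segments $\{tu_i:0<t<0.1\}$, $1\le i\le h$, with at least $k/2h$ on each. Among the sites $u_0,\dots,u_h$, the one nearest to $tu_i$ is $u_i$ alone, and this survives a small perturbation.

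After perturbing, replace each site by a pair of very close targets. Let $v_i\in\mathbb R^N$ equal $1$ and $-1$ on pair $i$ of a given block, and zero elsewhere. Every section contains both points of the pair or neither. As the two points approach each other, $P_jv_i\to0$. We may therefore assume that

$$1\le v_i^T\Phi_jv_i\le2\qquad\text{whenever $I_j$ contains pair $i$.}$$

Let $w$ be the total $\alpha$-weight of the $2h+2$ target sections of the block. These are the only sections containing pair $0$, so

$$w\le v_0^T\Phi(\alpha)v_0\le\kappa\,v_0^T\Phi v_0\le8\kappa h.$$

Suppose that, for some $i\ge1$, all hub sections containing pair $i$ have weight zero. Then

$$k/2h\le v_i^T\Phi v_i\le v_i^T\Phi(\alpha)v_i\le2w\le16\kappa h,$$

contrary to $36\kappa h^2\le k$. Hence each block retains at least $h$ sections, which gives the bound.

If $h<n$, build the sample with $n$ in place of $h$. In this case $\sqrt{k/\kappa}<6n$, and the bound follows from (2.2). □

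REMARK. Take $h=\lfloor k/25\rfloor$ in this construction, and choose one hub section for each pair $i\ge1$ in each block. This gives a subfamily of at least $cN$ sections, each with a private pair of points. None can be deleted without changing the null space of the subfamily. An upper bound must therefore use the presence of all $N$ sections.

## 4. The Overlap Pattern of Nearest-Neighbor Sections.

We return to an arbitrary sample in $\mathbb R^m$. Let $r_j$ be the largest distance from $x_j$ to a point of its section. Every sample point in the open ball $B(x_j,r_j)$ belongs to $I_j$. Number the points so that $r_1\ge r_2\ge\cdots\ge r_N$.

DEFINITION 4.1. *A* chain *is a set of indices such that $\|x_i-x_j\|_2<\max\{r_i,r_j\}$ for any two of its members.*

The open ball of a member of a chain contains all later members. So a chain has at most $k$ members, and its $p$-th member lies in the sections of its first $p$ members.

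The next two lemmas use the familiar cone argument for nearest neighbors (cf. [10]) and a quadtree. A related decomposition into $O(N/k)$ cells appears in [6].

LEMMA 4.2. *There is $\gamma=\gamma(m)$ with the following properties.*

*1) For $o\in\mathbb R^m$ and $t>0$, the set $\mathcal K(o,t)=\{j:r_j\ge t,\ \|x_j-o\|_2\le r_j+t\}$ is a union of at most $\gamma$ chains.*

*2) The whole sample can be partitioned into $K\le\gamma N/k$ chains.*

*Proof.* 1) Write $R_j=\|x_j-o\|_2$. Split the points with $R_j\le4t$ into boundedly many sets of diameter less than $t$. Each is a chain. Split the other points into boundedly many classes in which the unit vectors $(x_j-o)/R_j$ differ by at most $1/2$. If $R_i\ge R_j$ in one class, then

$$\|x_i-x_j\|_2\le(R_i-R_j)+R_j/2<R_i-2t<r_i.$$

2) Scan the closed balls of radii $r_j$ in order of increasing radius, and keep each one that is disjoint from those already kept. At most $N/k$ are kept. Every index lies in $\mathcal K(x_i,r_i)$ for some kept ball $i$, so part 1) applies. □

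LEMMA 4.3. *Suppose that weights $\beta\ge0$ give every chain weight at most $3k$. Then there are at most $CN/k$ sets of sections, each of weight at most $Ck$, such that every $\mathcal S_a$ is contained in one of them.*

*Proof.* Take a half-open cube that contains the sample and has diameter greater than $r_1$. Subdivide it dyadically until the diameters are at most $r_N$. The cubes form a tree in which each node has at most $2^m$ children.

For a cube $Q$ of diameter $t$, let $\mathcal K(Q)$ be the set of sections that have $r_j\ge t$ and a point in $Q$. It is contained in $\mathcal K(o,t)$ for any $o\in Q$, so its weight is at most $3\gamma k$.

Register section $j$ at every cube of diameter in $(r_j/2,r_j]$ that contains one of its points. There are at most $C$ such cubes. Define the *load* of a cube as the weight registered there. Each load is at most $3\gamma k$. Since $\|\beta\|_1\le3kK$, the total load is at most $CN$.

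Working upward from the leaves, cut off the remaining subtree at a node whenever its load is at least $k$. This splits the tree into at most $CN/k$ connected pieces, each of load at most $(3\gamma+2^m)k$. To a piece with root $Q$, associate the set consisting of $\mathcal K(Q)$ and all sections registered in the piece.

Every $j\in\mathcal S_a$ is registered at a cube containing $x_a$, and these cubes are nested. Consider the piece containing the smallest of them, and let $Q$ be its root. Each of the cubes either lies in this piece or contains $Q$. In the latter case $j\in\mathcal K(Q)$. So the set associated with this piece contains $\mathcal S_a$. □

## 5. Selecting Sections.

By (2.1), an alignment matrix is a diagonal matrix minus a sum of low-rank matrices. The diagonal dominates on a subspace of small codimension. On the complement there may be almost complete cancellation. We need a selection that controls both parts and the coupling between them.

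### 5.1. A selection lemma.

The following lemma uses the barrier method of [2], with a random step as in [7]. It extends the matrix product theorem of [4] in two ways: one factor is measured only in the spectral norm, and scalar constraints are allowed. The condition on these constraints is modeled on the entropy condition in partial coloring [9].

LEMMA 5.1. *Let $L\ge1$ and $0<\epsilon\le1$. Let $F_j,G_j$ be finitely many pairs of matrices, the two in each pair having equally many rows, and let $c_j>0$. Assume that*

$$\sum_jF_j^TF_j\preceq I,\qquad\sum_jG_j^TG_j\preceq I,\qquad\sum_j\big(\|F_j\|_2^2+\|G_j\|_F^2\big)\le L,\qquad\sum_jc_j\le L.$$

*Let $\mathcal F$ be a family of index sets $A$ with $\mu_A:=\sum_{j\in A}c_j\ge1$ and $\sum_{A\in\mathcal F}e^{-\mu_A}\le L$. Then there are $t_j\ge0$, at most $\lceil4\cdot10^4L/\epsilon^2\rceil$ of them nonzero, such that*

$$\Big\|\sum_j(t_j-1)F_j^TG_j\Big\|_2\le\epsilon,\qquad\Big|\sum_{j\in A}(t_j-1)c_j\Big|\le\epsilon\mu_A\quad(A\in\mathcal F).$$

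*Proof.* Set $\ell=\lceil4\cdot10^4L/\epsilon^2\rceil$, $\delta=1/\ell$ and $\rho=1/(100\sqrt{L\ell})$. Replace $F_j$ by $[F_j,0]$ and $G_j$ by $[0,G_j]$, so that they occupy disjoint sets of columns. Put

$$B_j=F_j^TG_j+G_j^TF_j,\qquad Y_j=F_j^TF_j+G_j^TG_j.$$

Then $\sum_jY_j\preceq I$. Every combination $\sum_js_jB_j$ has a spectrum symmetric about zero, and has the same norm as $\sum_js_jF_j^TG_j$.

We maintain such a combination $X$ with $\|X\|_2<1$, and numbers $y_A\in(-1,1)$. All are initially zero. Their potential is $\Pi=f(X)+\sum_Ag_A(y_A)$, where

$$f(X)=\operatorname{tr}\big((I-X)^{-1}-I\big)=\sum_\sigma\frac{2\sigma^2}{1-\sigma^2},\qquad g_A(y)=\frac{e^{\mu_A(4y^2-1)}}{1-y^2},$$

and $\sigma$ runs over the positive eigenvalues of $X$. Both functions are convex, and initially $\Pi\le L$. We show that whenever $\Pi\le3L$, a step can be taken that increases $\Pi$ by at most $2\delta L$. It follows that $\ell$ steps can be taken.

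*The step.* First multiply the state by $1-\delta$, obtaining $X_0$ and $y_{A,0}$. Let $R=(I-X_0)^{-1}$. Obtain $Q$ from $R$ by replacing the eigenvalues that are at most $2$ by zero. Then

$$R\preceq2I+Q,\qquad R^2\preceq4I+Q^2,\qquad\operatorname{tr}Q\le3f(X_0).$$

Summing over the positive eigenvalues of $X_0$, we also have

$$\operatorname{tr}(R^2X_0)=\sum_\sigma\frac{4\sigma^2}{(1-\sigma^2)^2}\ge\tfrac49\operatorname{tr}Q^2.$$

Put $z_A=(1-y_{A,0}^2)^{-1}$ and $\lambda_A=4\mu_A+z_A$. Convexity gives

$$f(X)\ge f(X_0)+\tfrac49\delta\operatorname{tr}Q^2,\qquad g_A(y_A)\ge g_A(y_{A,0})\big(1+2\delta\lambda_Ay_{A,0}^2\big). \tag{5.1}$$

Define

$$w_j=\|F_j\|_2^2+\|G_j\|_F^2+\operatorname{tr}(QY_j)+6c_j+\sum_{A\ni j}g_A(y_{A,0})\frac{c_j}{\mu_A}.$$

Then $\Lambda:=\sum_jw_j\le7L+3\Pi\le16L$, and consequently

$$\rho\Lambda\le\tfrac1{16},\qquad\rho^2\Lambda\le\tfrac{\delta}{18},\qquad32\rho^2\Lambda^2\le\delta L. \tag{5.2}$$

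Draw $j$ with probability $p_j=w_j/\Lambda$. Add to $X_0$ and $y_{A,0}$ the mean-zero increments

$$\Xi=\rho\Big(\frac{B_j}{p_j}-\sum_iB_i\Big),\qquad\eta_A=\rho\Big(\frac{c_j1_{j\in A}}{\mu_Ap_j}-1\Big).$$

*The matrix potential.* Both $\|F_jR^{1/2}\|_2^2$ and $\|G_jR^{1/2}\|_F^2$ are at most $2w_j$. Hence

$$\|R^{1/2}B_jR^{1/2}\|_2\le4w_j,\qquad\|R^{1/2}B_j\|_F\le2w_j,\qquad\|R^{1/2}B_jQ\|_F^2\le4w_j\operatorname{tr}(Q^2Y_j).$$

The first inequality gives $\|R^{1/2}\Xi R^{1/2}\|_2\le8\rho\Lambda\le1/2$. So $I-X_0-\Xi$ is positive definite, and $\|X_0+\Xi\|_2<1$ by the symmetry of the spectrum. The other two inequalities give

$$\|R^{1/2}B_jR\|_F^2\le16w_j^2+4w_j\operatorname{tr}(Q^2Y_j).$$

Since $(1-x)^{-1}\le1+x+2x^2$ for $|x|\le1/2$, we obtain from (5.1) and (5.2) that

$$\begin{aligned}\mathbb Ef(X_0+\Xi)&\le f(X_0)+2\,\mathbb E\|R^{1/2}\Xi R\|_F^2\\&\le f(X_0)+32\rho^2\Lambda^2+8\rho^2\Lambda\operatorname{tr}Q^2\le f(X)+\delta L.\end{aligned}$$

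*The scalar potentials.* Fix $A$ and drop it from the subscripts. If $|y_0|\le1/2$ then $z\le4/3$, and otherwise $z\le g(y_0)$. Thus $\lambda\le6\mu+g(y_0)$, and so $\lambda c_j/\mu\le w_j$ for $j\in A$. It follows that

$$\lambda\le\Lambda,\qquad\lambda|\eta|\le\rho\Lambda\le\tfrac1{16},\qquad\lambda\,\mathbb E\eta^2\le\rho^2\Lambda\le\tfrac\delta8.$$

Put $\Delta=2y_0\eta+\eta^2$. Then $\lambda|\Delta|\le3/16$, so $|y_0+\eta|<1$ and

$$\frac{g(y_0+\eta)}{g(y_0)}=\frac{e^{4\mu\Delta}}{1-z\Delta}\le\frac1{(1-4\mu\Delta)(1-z\Delta)}\le\frac1{1-\lambda\Delta}\le1+\lambda\Delta+2\lambda^2\Delta^2.$$

Using $\Delta^2\le8y_0^2\eta^2+2\eta^4$, the expectation of the right side is at most

$$1+(2+16\lambda y_0^2)\,\lambda\,\mathbb E\eta^2\le(1+\delta/4)(1+2\delta\lambda y_0^2).$$

By (5.1), $\mathbb Eg(y_0+\eta)\le(1+\delta/4)g(y)$.

*Conclusion.* The expected increase of $\Pi$ is at most $\delta L+\delta\Pi/4\le2\delta L$. We choose an index $j$ that does at least as well. After $\ell$ steps,

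$$X=\sum_j(s_j-s)B_j,\qquad y_A=\frac1{\mu_A}\sum_{j\in A}(s_j-s)c_j,$$

where the $s_j$ are nonnegative, at most $\ell$ of them are nonzero, and

$$s=\rho\sum_{i=0}^{\ell-1}(1-\delta)^i\ge\rho\ell/2\ge1/\epsilon.$$

Take $t_j=s_j/s$. □

### 5.2. Reduction to the diagonal.

The next theorem selects sections so that the error is accounted for, up to a small remainder, by the changes in the covering weights $\nu_a$.

THEOREM 5.2. *Let $\beta$ be positive weights, $H>0$, $0<\theta\le1/2$ and $0<\epsilon\le1$. Let $Z=\{a:\nu_a(\beta)<H\}$, and let $\mathcal F$ be a family of sets $A$ of sections with $\beta(A)\ge H$. Put*

$$L=1+|Z|+\frac{n\|\beta\|_1}{\theta H}+\sum_{A\in\mathcal F}e^{-\beta(A)/H}.$$

*There are weights $\alpha\ge0$ with $\|\alpha\|_0\le CL/\epsilon^2$ and the following properties.*

*1) $|\alpha(A)-\beta(A)|\le\epsilon\beta(A)$ for all $A\in\mathcal F$.*

*2) For every $v\in\mathbb R^N$ there is a vector $u$, vanishing on $Z$, such that*

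$$\sum_a\nu_a(\beta)u_a^2\le\frac{v^T\Phi(\beta)v}{1-\theta},$$

$$\Big|v^T\big(\Phi(\alpha)-\Phi(\beta)\big)v-\sum_a\big(\nu_a(\alpha)-\nu_a(\beta)\big)u_a^2\Big|\le4\epsilon\,v^T\Phi(\beta)v.$$

*Proof.* Write $\Psi=\Phi(\beta)$ and $|v|_\Psi^2=v^T\Psi v$. Let $J$ be diagonal, with entries $\nu_a(\beta)^{-1/2}$ outside $Z$ and zero on $Z$. Set $\widehat P_j=\beta_jJP_jJ$ and $\widehat P=\sum_j\widehat P_j$. Since $P_j\preceq D_j$ and $\operatorname{tr}P_j=n$,

$$\widehat P\preceq I,\qquad\operatorname{tr}\widehat P\le n\|\beta\|_1/H.$$

Let $\mathcal H$ consist of the vectors $u=Jy$, where $y$ vanishes on $Z$ and is orthogonal to the eigenvectors of $\widehat P$ with eigenvalues above $\theta$. Its codimension is at most $L$. For such $u$,

$$|u|_\Psi^2=\|y\|_2^2-y^T\widehat Py\ge(1-\theta)\|y\|_2^2,\qquad\|y\|_2^2=\sum_a\nu_a(\beta)u_a^2\ge H\|u\|_2^2. \tag{5.3}$$

In particular $\Psi$ is positive definite on $\mathcal H$. So $\mathbb R^N=\mathcal W\oplus\mathcal H$, where $\mathcal W$ is the $\Psi$-orthogonal complement of $\mathcal H$ and $\dim\mathcal W\le L$.

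The null space of $\Psi$ lies in $\mathcal W$ and is annihilated by every $\Phi_j$. Let the columns of $V_1$ be a $\Psi$-orthonormal basis of $\mathcal W$ modulo this null space. Let the columns of $V_2$ be a $\Psi$-orthonormal basis of $\mathcal H$. Define

$$F_j=\operatorname{diag}\big(\sqrt{\beta_j}\,\Phi_j[V_1,V_2],\ \widehat P_j^{1/2}\big),\qquad G_j=\operatorname{diag}\big(\sqrt{\beta_j}\,\Phi_jV_1,\ \widehat P_j^{1/2}\big).$$

Then $\sum_jF_j^TF_j\preceq I$, $\sum_jG_j^TG_j\preceq I$ and $\sum_j\|G_j\|_F^2\le2L$. By (5.3), $\|V_2\|_2^2\le2/H$. Hence $\|F_j\|_2^2\le\|G_j\|_F^2+2\beta_j/H$, and $\sum_j\|F_j\|_2^2\le3L$.

Apply Lemma 5.1 with $c_j=\beta_j/H$ and with $5L$ in place of $L$. Put $\alpha_j=t_j\beta_j$. Property 1) is immediate. With $E=\Phi(\alpha)-\Psi$, the two diagonal blocks give

$$|v^TEw|\le\epsilon|v|_\Psi|w|_\Psi\quad(v\in\mathbb R^N,\ w\in\mathcal W),\qquad\Big\|\sum_j(t_j-1)\widehat P_j\Big\|_2\le\epsilon.$$

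Write $v=w+u$ with $w\in\mathcal W$ and $u=Jy\in\mathcal H$, so that $|v|_\Psi^2=|w|_\Psi^2+|u|_\Psi^2$. The first inequality in 2) follows from (5.3). For the second, expand

$$v^TEv=(w+2u)^TEw-y^T\Big(\sum_j(t_j-1)\widehat P_j\Big)y+\sum_a\big(\nu_a(\alpha)-\nu_a(\beta)\big)u_a^2.$$

Each of the first two terms has absolute value at most $2\epsilon|v|_\Psi^2$. □

## 6. The Number of Sections Needed.

### 6.1. Approximation within $1\pm\epsilon$.

THEOREM 6.1. *For every sample in $\mathbb R^m$, every choice of local coordinates as in section 2, and $0<\epsilon\le1/2$, there are weights $\alpha\ge0$ satisfying (1.1) with*

$$\|\alpha\|_0\le\frac{CN}{\epsilon^2\sqrt k}.$$

*Proof.* Apply Theorem 5.2 with $\beta=\mathbf 1$, $H=\sqrt k$, $\theta=1/2$, $\mathcal F=\{\mathcal S_a:a\notin Z\}$, and $\epsilon/6$ in place of $\epsilon$. Its two conclusions give (1.1).

To estimate $L$, partition the sample into $K\le\gamma N/k$ chains. The $p$-th member of a chain lies in at least $p$ sections. Therefore

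$$|Z|\le KH,\qquad\sum_ae^{-\nu_a(\beta)/H}\le K\sum_{p\ge1}e^{-p/H}\le KH.$$

Hence $L\le1+2KH+2nN/H\le CN/\sqrt k$. □

REMARK. If every point lies in at least $\nu\ge3$ sections, take $H=\nu/\ln\nu$ instead. Then $Z$ is empty, and $CN\ln\nu/(\epsilon^2\nu)$ sections suffice. The square root in Theorem 6.1 is thus caused by points that belong to few neighborhoods.

### 6.2. Coarse approximation and the spectral gap.

When a larger distortion is allowed, we first raise the weights of a few sections, so that fewer points are thinly covered. These sections are chosen greedily, as in the Besicovitch covering theorem.

THEOREM 6.2. *For every sample in $\mathbb R^m$, every choice of local coordinates as in section 2, and $2\le\kappa\le k$, there are weights $\alpha\ge0$ satisfying (1.2) with*

$$\|\alpha\|_0\le\frac{CN}{\sqrt{\kappa k}},\qquad\|\Phi(\alpha)\|_2\le C\|\Phi\|_2.$$

*Proof.* Fix $\omega\in[1,k]$, and put $q=\lceil k/\omega\rceil$ and $H=\sqrt{\omega k}\le k$. Scan $j=1,\dots,N$ in the order of section 4. Call $j$ a *leader* if $x_j$ lies in the open balls of fewer than $q$ earlier leaders. Set $\beta_j=\omega$ for leaders and $\beta_j=1$ otherwise. Then $\Phi\preceq\Phi(\beta)\preceq\omega\Phi$.

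A chain contains at most $q$ leaders, so its weight is at most $k+\omega q\le3k$. Hence $\|\beta\|_1\le CN$, and Lemma 4.3 applies. Enlarging its sets if necessary, we may assume that their weights lie in $[k,C_0k]$, where $C_0\ge1$ depends only on $m$. In particular $\nu_a(\beta)\le C_0k$ for all $a$.

For a non-leader $a$, let $A_a$ be the set of leaders whose open balls contain $x_a$. Then $A_a\subseteq\mathcal S_a$ and $\beta(A_a)\ge\omega q\ge k$. So the set $Z$ of Theorem 5.2 contains only leaders. Let $\mathcal F$ consist of

- the sets from Lemma 4.3,
- the distinct sets $A_a$, and
- the sets $\mathcal S_a$ for leaders $a\notin Z$.

We estimate $L$. The $p$-th leader of a chain has $\nu_a(\beta)\ge\omega p$. As in the preceding proof, $|Z|$ and the contribution of the sets $\mathcal S_a$ are each at most $KH/\omega\le\gamma N/H$. The sets from Lemma 4.3 contribute at most $CN/k$.

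Each set from Lemma 4.3 contains at most $C_0q$ leaders. Their open balls produce at most $Cq^{m+1}$ membership patterns, because the map $x\mapsto(x,\|x\|_2^2)$ turns balls into half-spaces. The sets $A_a$ therefore contribute at most

$$C(N/k)\,q^{m+1}e^{-\sqrt{k/\omega}}\le CN/k.$$

Put $\zeta=1/(2C_0)$, and apply Theorem 5.2 with $\theta=\zeta/2$ and $\epsilon=\zeta/16$. The estimates above give $\|\alpha\|_0\le CN/H$.

For a leader outside $Z$, the ratio $\nu_a(\alpha)/\nu_a(\beta)$ lies in $[1/2,3/2]$. For a non-leader, the constraints on $A_a$ and on a set containing $\mathcal S_a$ give $k/2\le\nu_a(\alpha)\le2C_0k$, while $k\le\nu_a(\beta)\le C_0k$. So the ratio lies in $[\zeta,1/\zeta]$ for all $a\notin Z$. Property 2) yields

$$\Phi(\alpha)\succeq\Big(1-\frac\zeta4-\frac{1-\zeta}{1-\zeta/2}\Big)\Phi(\beta)\succeq\frac\zeta4\Phi(\beta),\qquad\Phi(\alpha)\preceq\frac3\zeta\Phi(\beta).$$

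Multiply $\alpha$ by $4/\zeta$, and set $C_1=12/\zeta^2$. Then $\Phi\preceq\Phi(\alpha)\preceq C_1\omega\Phi$. By (2.1), $\|\Phi(\alpha)\|_2\le C_1C_0k$, whereas

$$\|\Phi\|_2\ge\operatorname{tr}\Phi/N=k-n\ge k/(n+1).$$

If $\kappa\ge C_1$, the choice $\omega=\kappa/C_1$ proves the theorem. If $\kappa<C_1$, use Theorem 6.1 with $\epsilon=1/3$ and multiply the weights by $3/2$. □

Theorem 3.1 shows that this number of sections is optimal for $d\ge2$. Taking $\kappa=k$ answers the first question of the introduction.

COROLLARY 6.3. *For every sample in $\mathbb R^m$ and local coordinates as in section 2, there are weights $\alpha\ge0$ with $\|\alpha\|_0\le CN/k$ such that $\Phi(\alpha)$ and $\Phi$ have the same null space, and*

$$\lambda^+_{\min}(\Phi(\alpha))\ge\lambda^+_{\min}(\Phi),\qquad\|\Phi(\alpha)\|_2\le C\|\Phi\|_2.$$

By (2.2), the order $N/k$ cannot be reduced.

### 6.3. Optimality of the dependence on $\epsilon$.

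In three dimensions, the hub sections of a block can encode a complete bipartite graph on about $\sqrt k$ targets. The usual obstruction to sparsifying a complete graph (cf. [2]) then applies.

THEOREM 6.4. *Let $d\ge3$, $k\ge k_0(d)$, $N\ge4k$ and $0<\epsilon\le1/2$. There is a sample of $N$ points in general position in $\mathbb R^d$, with an affinely rigid collection of sections, for whose exact alignment matrix (1.1) implies*

$$\|\alpha\|_0\ge c\min\Big\{N,\ \frac N{\epsilon^2\sqrt k}\Big\}.$$

*Proof.* If $\epsilon>1/40$, apply Theorem 3.1 with $\kappa=3$ to the weights $\alpha/(1-\epsilon)$. So assume $\epsilon\le1/40$.

Let $h=\lfloor\sqrt{k/2}\rfloor$, and choose distinct $s_1,\dots,s_h\in(0,\eta)$, with $\eta$ small. Use the blocks of section 3.1 with two sides, whose targets are

$$a_i=e_1+s_ie_2,\qquad b_l=-e_1+s_le_3\qquad(1\le i,l\le h).$$

Put

$$o_{il}=\tfrac14(s_l^2-s_i^2)e_1+s_ie_2+s_le_3.$$

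This point is equidistant from $a_i$ and $b_l$. Its squared distances to $a_{i'}$ and $b_{l'}$ exceed the common value by $(s_i-s_{i'})^2$ and $(s_l-s_{l'})^2$, respectively. So $a_i$ and $b_l$ are the two nearest targets of every point sufficiently close to $o_{il}$.

Let the hub consist of the $2d$ points $\pm e_p/20$, $1\le p\le d$, together with one, two or three points close to each $o_{il}$. This is possible because $h^2\le k-2-2d\le3h^2$ for large $k$. Assemble the sample as in section 3.1. It is affinely rigid since $h\ge n$.

Consider a hub section $j$ containing some $a_i$ and some $b_l$. As $\eta$ and the perturbations tend to zero, the Gram matrix of $[\mathbf 1,\Theta_j^T]$, in the coordinates of the block, tends to

$$\operatorname{diag}(k,\ 2.005,\ 0.005,\dots,0.005).$$

The $(a_i,b_l)$ entry of $\Phi_j$ therefore tends to $1/2.005-1/k$. We may assume that all these entries lie in $[1/4,1]$.

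Fix a block. Let $M(\alpha)$ be the $h\times h$ submatrix of $\Phi(\alpha)$ with rows $a_i$ and columns $b_l$, and let $M=M(\mathbf 1)$. Only the hub sections of the block contribute to $M(\alpha)$, each to at most one entry. The entries of $M$ lie in $[1/4,2d+3]$.

Each target lies in at most $4h+2d\le5h$ sections. For vectors $v,v'$ supported on the targets, (1.1) and (2.1) give

$$|v^T(\Phi(\alpha)-\Phi)v'|\le\epsilon\,(v^T\Phi v)^{1/2}(v'^T\Phi v')^{1/2}\le5\epsilon h\|v\|_2\|v'\|_2.$$

Thus $\|M(\alpha)-M\|_2\le5\epsilon h$, and so $\|M(\alpha)-M\|_F\le5\epsilon h^{3/2}$.

Suppose that $M(\alpha)$ has $t$ nonzero entries. Bound the sum of its entries from below by the spectral estimate, and from above by the Cauchy–Schwarz inequality on these $t$ entries:

$$\frac{h^2}8\le\frac{h^2}4-5\epsilon h^2\le\mathbf 1^TM(\alpha)\mathbf 1\le(2d+3)t+5\epsilon h^{3/2}\sqrt t.$$

Hence $t\ge c\min\{h^2,h/\epsilon^2\}$. The block retains at least $t$ sections, and there are at least $N/8k$ blocks. □

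## 7. Concluding Remarks.

In a fixed dimension, most of the overlap in LTSA is not needed for the null space or the gap, and it can be removed without enlarging any section. Retaining the whole quadratic form can require many more sections, and Theorems 3.1 and 6.4 give the exact order in their respective ranges.

Several questions remain. For $d=2$ we have determined the dependence on $N$, $k$ and $\kappa$, but not the dependence on $\epsilon$ as $\epsilon\to0$. For samples on a line we have no lower bound beyond (2.2). Our constants grow rapidly with the ambient dimension $m$, and for smooth manifolds it would be useful to replace them by intrinsic quantities. Finally, the selection in section 5 examines all $N$ local matrices. A rule that chose the sections before their local coordinates were computed would also save most of the local fits.
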